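\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ABC}{\texttt{AdapBC}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{An Average-Case Oracle Inequality for\\ Locally Adaptive Bayesian Cubature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Bayesian cubature} (BC) can be made locally adaptive by placing a prior on a spatially varying lengthscale and choosing each node to minimise the expected posterior variance of the integral.
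Fisher, Oates, Powell and Teckentrup proposed this method and assessed it empirically.
We analyse its fully Bayesian form on $[0,1]^d$, with exact posterior computation and an integrand drawn from the prior.
The covariance is a non-stationary Mat\'ern of known smoothness $\nu$.
The lengthscale field is smooth and slowly varying, but may be arbitrarily small.
We make three contributions.
First, suppose that an oracle which knows the hyperparameters has error at most $A(n+1)^{-\alpha}$ for all $n$, where $\alpha>1/2$.
We prove that the method then has root mean square error at most $CAn^{-\alpha}$ for all $n$.
The constant $C$ depends on the hyperprior only through bounds on the mean, the amplitude and the variation of the field.
Second, we obtain the optimal rate $n^{-\nu/d-1/2}$ under an explicit moment condition on the hyperprior.
Third, we give a hyperprior for which the method attains this rate, while every non-adaptive method has error at least of order $n^{-1}(\log n)^{-1/2}$, however large $\nu$ is.
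\end{abstract}

\section{Introduction}

Our subject is the approximation of
\begin{equation}
I(f) := \int_D f(x)\dd x, \qquad D=[0,1]^d, \label{eq:int}
\end{equation}
from $n$ evaluations of a continuous function $f$ that is expensive to evaluate.
The integrand may be much harder to approximate in some parts of $D$ than in others, and these parts are not known in advance.
An efficient method has to find them using the same evaluations with which it computes \eqref{eq:int}.

A \emph{Bayesian cubature} (BC) method \cite{Larkin,Diaconis,MK} consists of a stochastic process model for $f$ and a rule for selecting the next node from the data $\Dn=((x_i,f(x_i)))_{i=1}^n$.
Its output is the posterior distribution of $I(f)$.
Fisher, Oates, Powell and Teckentrup \cite{FOPT} took the model to be a Gaussian process with an unknown lengthscale field.
Following \cite{MOsborne}, they selected the node that minimises the expected posterior variance of $I(f)$ one step ahead.
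They called the fully Bayesian form of this method \ABC, and observed that it concentrates nodes where the integrand is difficult.

It is not evident that such a method must be efficient.
Its posterior is not Gaussian, and its acquisition rule places no value on information about the lengthscale that would only be useful at a later step.
We first review what is known.
Throughout, $\E$, $\Var$ and $\mathbb{C}$ denote expectation, variance and covariance under the prior.

\paragraph{Non-Adaptive BC:}
Under a fixed Gaussian prior the posterior variance does not depend on the observed values, so adaptation does not help \cite{WW}.
The minimum variance rule then becomes a deterministic greedy algorithm.
Santin, Karvonen and Haasdonk \cite{SKH} proved the rate $n^{-1/2}$ for it, and the optimal rate for a fixed Sobolev kernel was obtained recently in \cite{Greedy}.
Consistency of a wide class of one-step rules under Gaussian priors is proved in \cite{BBG}.
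In these results there is no covariance to be learned.

\paragraph{Two-Stage Adaptation:}
The earlier work closest to our question is that of M\"uller-Gronbach and Ritter \cite{MGR}.
They treated Gaussian random functions on an interval with unknown local smoothness.
They constructed two-stage designs that are asymptotically optimal, and showed that non-adaptive designs are less efficient.
Their results are univariate and asymptotic, and their designs were built for the purpose.

\paragraph{Locally Adaptive BC:}
Kanagawa and Hennig \cite{KH} established convergence of adaptive BC for transformed Gaussian processes.
They left open why and when such methods should improve on non-adaptive ones.
Osborne and Teckentrup \cite{OT} derived rates for regression with non-stationary and deep Gaussian processes on fixed or random designs.
Weiland, Karvonen and Hennig \cite{WKH} proposed a BC method based on adaptive partitions, with rates for a given partition and quasi-uniform nodes in each cell.
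We know of no earlier result showing that the minimum expected variance rule gains in rate from learning a non-stationary covariance.

\paragraph{Outline:}
Section~\ref{sec:background} sets out the model, which has known Mat\'ern smoothness and a smooth, slowly varying lengthscale field.
Section~\ref{sec:oracle} contains the main result.
On average over the prior, \ABC{} inherits every error bound of order $n^{-\alpha}$, $\alpha>1/2$, from an oracle that knows the hyperparameters.
This holds in every dimension and for every $n$, without logarithmic losses and without a lower bound on the lengthscale.
Section~\ref{sec:gain} shows that the resulting gain over non-adaptive methods can be of arbitrarily high polynomial order.
Proofs are given in the appendices.

\section{Background} \label{sec:background}

\subsection{A Non-Stationary Process Model}

Fix $\nu>0$ and let
\[
\phi(s) := \frac{1}{\Gamma(\nu)}\int_0^\infty e^{-s^2/(4t)}\,t^{\nu-1}e^{-t}\dd t
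\]
be the Mat\'ern radial basis function.
The hyperparameter $\theta=(c,\sigma,\ell)$ consists of a mean $c\in\R$, an amplitude $\sigma>0$ and a lengthscale field $\ell:\R^d\to(0,\infty)$.
We take $f\mid\theta\sim\mathcal{GP}(c,k_\theta)$, with the covariance of Paciorek \cite{Paciorek},
\begin{equation}
k_\theta(x,y) := \sigma^2\left(\frac{2\ell(x)\ell(y)}{\ell(x)^2+\ell(y)^2}\right)^{d/2}
\phi\left(\frac{\|x-y\|}{\sqrt{\ell(x)^2+\ell(y)^2}}\right). \label{eq:kernel}
\end{equation}
For $d=1$ this is the covariance used in \cite{FOPT}, up to a constant rescaling of $\sigma$ and $\ell$.

Let $m$ be the smallest integer greater than $\nu+d/2+1$.
For $\ell\in C^m(\R^d)$, let $L=L(\theta)$ be the smallest $L\ge1$ such that
\begin{equation}
|c|,\ \sigma,\ \sigma^{-1},\ \sup\ell\ \le\ L,
\qquad
|\partial^\beta\ell|\le L\,\ell^{\,1-|\beta|}\quad (1\le|\beta|\le m). \label{eq:slow}
\end{equation}
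We call the second condition \emph{slow variation}.
It is invariant under rescaling of space and places no lower bound on $\ell$.
For $|\beta|=1$ it is a Lipschitz condition, so a point where $\ell$ is very small is surrounded by a region where $\ell$ is moderately small.

A \emph{hyperprior} is any Borel probability distribution for $\theta$ with $\E[L^2]<\infty$.
It need not be parametric.
We write $\|X\|_r:=\E[|X|^r]^{1/r}$.

\subsection{Adaptive Selection of the Point Set}

Let $\mu_n:=\E[I(f)\mid\Dn]$ and $V_n:=\Var[I(f)\mid\Dn]$, with $\theta$ marginalised.
The expected reduction in variance from evaluating $f$ at $x$ is
\[
\Delta_n(x):=V_n-\E\big[\,\Var[I(f)\mid\Dn,f(x)]\ \big|\ \Dn\big].
\]
Fix $\gamma\in(0,1]$.
By \ABC{} we mean any measurable rule that starts with no data and selects nodes satisfying
\begin{equation}
\Delta_n(x_{n+1})\ \ge\ \gamma\,\sup_{x\in D}\Delta_n(x), \qquad n\ge0. \label{eq:greedy}
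\end{equation}
The case $\gamma=1$ is the acquisition function of \cite{FOPT}, and $\gamma<1$ allows for inexact optimisation.
We study the root mean square error
\[
\err_n:=\E[(I(f)-\mu_n)^2]^{1/2}=\E[V_n]^{1/2}.
\]

\subsection{The Oracle}

An oracle that is told $\theta$ faces a Gaussian problem.
Its smallest error with $n$ evaluations is
\[
e_n(\theta):=\inf_{x_1,\dots,x_n\in D}\Var[I(f)\mid\theta,f(x_1),\dots,f(x_n)]^{1/2}.
\]
The oracle may redesign all of its nodes for each $n$.
No method that uses $n$ evaluations has root mean square error below $\|e_n\|_2$.
We summarise the oracle's performance by
\[
A_\alpha(\theta):=\sup_{n\ge0}\,(n+1)^\alpha e_n(\theta).
\]

\section{Can \ABC{} Match the Oracle?} \label{sec:oracle}

\begin{thm}[Oracle inequality] \label{thm:main}
Let $\alpha>1/2$ and $r>2$.
There are constants $C$ and $\kappa$, depending only on $d,\nu,\alpha,r,\gamma$, such that for every hyperprior and every $n\ge1$ the error of \ABC{} satisfies
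\[
\err_n\ \le\ C\,\|L^\kappa A_\alpha\|_r\ n^{-\alpha}.
\]
In particular, suppose that almost surely $L\le L_0$ and $e_n(\theta)\le A(n+1)^{-\alpha}$ for all $n\ge0$.
Then $\err_n\le CL_0^\kappa An^{-\alpha}$ for all $n\ge1$.
\end{thm}

The bound contains no term for the dimension or the entropy of the hyperprior.
For hyperparameters obeying a common bound in \eqref{eq:slow}, ignorance of $\theta$ and myopia together cost only a constant factor in the error bound.
Taking the hyperprior to be a point mass at a constant field gives the optimal rate of the greedy algorithm for a Mat\'ern kernel on the cube, which is known from \cite{Greedy}.

At the best possible rate, the bound can be expressed through
\[
J(\ell):=\left(\int_D\ell(x)^{-d\nu/(\nu+d)}\dd x\right)^{(\nu+d)/d}.
\]

\begin{thm}[Optimal rate] \label{thm:rate}
Let $r>2$.
There are constants $C$ and $\kappa$, depending only on $d,\nu,r,\gamma$, such that for every hyperprior and every $n\ge1$ the error of \ABC{} satisfies
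\[
\err_n\ \le\ C\,\|L^\kappa J\|_r\ n^{-\nu/d-1/2}.
\]
Conversely, $\liminf_{n\to\infty}n^{\nu/d+1/2}\|e_n\|_2>0$ for every hyperprior, so no method has a better rate.
\end{thm}

The exponent $d\nu/(\nu+d)$ is less than $d$, so $J$ stays bounded when $\ell$ approaches the distance to a point.
The theorem also covers two-layer deep Gaussian processes of the type studied in \cite{DGST}.
For example, let $c$ and $\log\sigma$ be Gaussian, and let $\log\ell$ be a Gaussian field with $C^m$ paths, multiplied by a smooth cut-off of compact support.
Then $L$ and $J$ have moments of all orders by Fernique's theorem.

The stopping rule suggested in \cite{FOPT} is controlled as well.

\begin{cor}[Expected cost] \label{cor:stop}
In the setting of Theorem~\ref{thm:main}, suppose that $\bar A:=\|L^\kappa A_\alpha\|_r<\infty$.
For $\tau>0$, let $T$ be the first $n$ with $V_n^{1/2}<\tau$.
Then
\[
\E[(I(f)-\mu_T)^2]\le\tau^2, \qquad \E[T]\le C'\big(1+(\bar A/\tau)^{1/\alpha}\big),
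\]
where $C'$ depends only on $d,\nu,\alpha,r,\gamma$.
\end{cor}

We indicate how Theorem~\ref{thm:main} is proved.
Put
\begin{equation}
s_n(x):=\Var[f(x)\mid\Dn]^{1/2},\qquad S_n:=\int_D s_n(x)\dd x. \label{eq:S}
\end{equation}
The usual argument for greedy algorithms \cite{DT,SKH} gives $\sup_x\Delta_n(x)\ge V_n^2/S_n^2$.
The task is therefore to show that $S_n$ is small whenever $V_n$ is small.
This could fail for a mixture of Gaussians if the posterior were unsure where the integrand is rough.

We exclude that possibility for \emph{every} adaptive design.
Once a cube is well covered by nodes, two posterior samples must roughly agree on how rough $f$ is there.
The order in which nodes arrive matters, since a design could follow a level set of $f$ in tiny steps and see almost constant data.
A combinatorial lemma shows that even such a design must contain, at some scale, a cluster of nodes whose values were hard to predict.

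\section{The Benefit of Local Adaptation} \label{sec:gain}

We now consider integrands with one sharp feature, whose location $z$ and width $\delta$ are unknown.
Let $z$ be uniform on $D$.
Independently, let $\delta\in(0,1]$ satisfy $\mathbb{P}(\delta\le s)=1/\log(e/s)$ for $0<s\le1$.
Set
\begin{equation}
c=0,\qquad\sigma=1,\qquad
\ell(x)=\left(\frac{\|x-z\|^2+\delta^2}{1+\|x-z\|^2+\delta^2}\right)^{1/2}. \label{eq:example}
\end{equation}
A method is \emph{non-adaptive} if its nodes are fixed, or random and independent of $(\theta,f)$.
Its estimate may be any measurable function of the data.

\begin{thm}[Separation] \label{thm:gap}
Under the hyperprior \eqref{eq:example}, for every $n\ge1$, \ABC{} satisfies
\[
\err_n\le Cn^{-\nu/d-1/2},
\]
whereas every non-adaptive method with $n$ nodes has root mean square error at least
\[
C^{-1}\,n^{-1}\,(\log(n+1))^{-1/2}.
\]
Here $C$ depends only on $d,\nu,\gamma$.
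\end{thm}

The gain is polynomial as soon as $\nu>d/2$, and its order grows without bound with $\nu$.
For $d=1$ and $\nu=3/2$, the values in the univariate experiments of \cite{FOPT}, \ABC{} converges at second order and no non-adaptive method exceeds first order.

\section{Conclusion}

For non-stationary Mat\'ern models with slowly varying lengthscale, the minimum expected variance rule learns enough about the lengthscale to attain the oracle's polynomial error bounds.
It needs no separate exploration phase.
Under the hyperprior \eqref{eq:example} with $\nu>d/2$, this gives a rate that no non-adaptive method can reach.

Our results concern integrands drawn from the prior, known $\nu$, exact posterior computation, and an acquisition function optimised over all of $D$ up to a constant factor.
The constants are not sharp.
We have not analysed the empirical Bayes variant \texttt{E-AdapBC} of \cite{FOPT}, nor the piecewise linear fields, tensor product kernels and finite candidate sets in that implementation.
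Guarantees for a fixed integrand and for unknown $\nu$ are natural questions for further work.

\appendix
\section*{Appendices}

The proofs are arranged in three parts.
\begin{itemize}
\item Appendix~\ref{app:upper} proves the upper bounds of Section~\ref{sec:oracle}.
\item Appendix~\ref{app:lower} proves the converse in Theorem~\ref{thm:rate}, and Theorem~\ref{thm:gap}.
\item Appendix~\ref{app:kernel} proves Lemma~\ref{lem:kernel}, which collects the properties of \eqref{eq:kernel} that we use.
\end{itemize}

\section{Average-Case Analysis of \ABC} \label{app:upper}

\subsection{Notation and Set-Up}

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d,\nu,\alpha,r,\gamma$.
Let $\mathcal{P}$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$, and let $d_0:=\dim\mathcal{P}$.
Define $p\in(0,1)$ and $\vartheta\in(0,1/2)$ by
\[
\frac1p=\alpha+\frac12,\qquad \vartheta+(1-\vartheta)\frac pr=\frac12 .
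\]
The condition $r>2$ gives $\vartheta(2-p)>1-p$.
We can therefore fix $\eta>0$ with
\begin{equation}
\eta<\min\Big\{\frac14,\ \nu,\ \frac{1-p}{2}\Big\},\qquad 1-p+2\eta<\vartheta(2-p)(1-2\eta). \label{eq:eta}
\end{equation}
Put
\[
\varepsilon:=\eta/16,\qquad q:=\lceil36d/\eta\rceil,\qquad K:=4d_0+2q+2,
\]
and write $\|X\|_{q|\theta}:=\E[|X|^q\mid\theta]^{1/q}$.

\paragraph{Conditioning:}
A \emph{design} is a sequence of nodes in which $x_{i}$ is a measurable function of $\mathcal{D}_{i-1}$.
Let $H_\theta$ be the reproducing kernel Hilbert space of $k_\theta$.
We use the following standard fact \cite{TWW,Ritter}.
Suppose that, given $\theta$, finitely many continuous linear functionals of $f$ are observed, each chosen using the values of the preceding ones.
Then the conditional law of $f$ is the Gaussian law obtained by treating the chosen functionals as fixed.
In particular, the conditional standard deviation of a further continuous linear functional $F$ is
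\begin{equation}
\sup\big\{F(g):\ \|g\|_{H_\theta}\le1,\ \text{all observed functionals vanish on } g\big\}. \label{eq:dual}
\end{equation}

\paragraph{Cubes:}
Given $\theta$, put $\lambda:=\ell/L$ and $B:=L^{\nu+1}$.
By \eqref{eq:slow},
\begin{equation}
0<\lambda\le1,\qquad|\partial^\beta\lambda|\le\lambda^{1-|\beta|}\quad(1\le|\beta|\le m). \label{eq:lambda}
\end{equation}
A \emph{cube} is a closed dyadic subcube of $D$, and cubes are called disjoint when their interiors are.
For a cube $Q$ with side $h_Q$ and volume $|Q|$, define
\[
\lambda_Q:=\min_Q\lambda,\qquad
\omega_Q:=\min\{1,h_Q/\lambda_Q\}^\nu,\qquad
a_Q:=|Q|\,\omega_Q,\qquad
\osc_Qf:=\min_{P\in\mathcal{P}}\sup_Q|f-P|.
\]
Call $Q$ \emph{resolved} if $h_Q\le\lambda_Q/(2d)$.
The inequality $\max_Q\lambda\le\lambda_Q+dh_Q$ and the definitions give the following facts.
\begin{enumerate}
\item[(F1)] For every cube $Q$ and $x\in Q$, we have $\omega_Q\lesssim(h_Q/\lambda(x))^\nu$.
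\item[(F2)] If $Q$ is resolved, then $\lambda\asymp\lambda_Q$ on $Q$. Every cube $R\subset Q$ is then resolved, with $\omega_R\asymp(h_R/h_Q)^\nu\omega_Q$.
\item[(F3)] Every unresolved cube, and in particular $D$, is tiled by finitely many maximal resolved cubes. If $Q$ is unresolved or maximal resolved, then $\omega_Q\asymp1$.
\item[(F4)] If $R\subsetneq Q$, then $a_R\le a_Q/2$.
\end{enumerate}
For the last claim in (F3), a maximal resolved cube has an unresolved parent, so $\lambda_Q\le6dh_Q$.

As in classical adaptive approximation \cite{BS}, we count cubes according to their local error.
For $u\in\{1,\frac12,\frac14,\dots\}$ put
\[
\mathcal{B}_u:=\{Q:\ u/2<a_Q\le u\},\qquad N_u:=\#\mathcal{B}_u,\qquad \Lambda:=\sup_u\,uN_u^{1/p}.
\]
By (F4), the cubes in any one $\mathcal{B}_u$ are disjoint.
Since $D\in\mathcal{B}_1$, we have $\Lambda\ge1$.

\begin{lem} \label{lem:kernel}
Let $L(\theta)<\infty$.
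\begin{enumerate}
\item[(i)] Let $\psi$ be smooth and supported in the open unit ball.
Consider $k$ disjoint open balls with centres $z_i$ and radii $\varrho_i\le\lambda(z_i)/(2d)$.
Then
\[
g:=\sum_{i=1}^k\Big(\frac{\varrho_i}{\lambda(z_i)}\Big)^\nu\psi\Big(\frac{\cdot-z_i}{\varrho_i}\Big)
\quad\text{satisfies}\quad \|g\|_{H_\theta}^2\le C_\psi B^2k,
\]
where $C_\psi$ depends only on $\psi,d,\nu$.
\item[(ii)] The process $f$ has continuous paths on $D$. For every resolved cube $Q$,
\[
\big\|\sup\nolimits_Q|f|\big\|_{q|\theta}\lesssim B,\qquad\|\osc_Qf\|_{q|\theta}\lesssim B\,\omega_Q .
\]
\end{enumerate}
\end{lem}

\subsection{Counting Cubes}

\begin{lem} \label{lem:holes}
Fix $b\in(0,1/2]$ and $u>0$.
Suppose there are $k$ disjoint resolved cubes $Q$, each with $a_Q\ge u/2$ and each containing an open ball of radius $bh_Q$ that is free of nodes.
Then
\[
\Var[I(f)\mid\theta,\Dn]\ge c_bB^{-2}ku^2,
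\]
where $c_b>0$ depends only on $b,d,\nu$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:kernel}(i) to these balls, with a fixed non-zero $\psi\ge0$.
The resulting $g$ vanishes at all nodes, and $I(g)\gtrsim b^{\nu+d}ku$ by (F2).
Now use \eqref{eq:dual}.
\end{proof}

\begin{lem} \label{lem:count}
We have $\Lambda\lesssim BA_\alpha$.
If $\alpha=\nu/d+1/2$, then also $\Lambda\lesssim BJ$.
\end{lem}

\begin{proof}
Suppose $\mathcal{B}_u$ contains $k\ge1$ resolved cubes.
Any $\lfloor k/2\rfloor$ nodes miss the interiors of at least $k/2$ of them.
Lemma~\ref{lem:holes} gives
\[
ku^2\lesssim B^2e_{\lfloor k/2\rfloor}(\theta)^2\lesssim B^2A_\alpha^2k^{-2\alpha},
\]
so $k\lesssim(BA_\alpha/u)^p$.

The unresolved cubes in $\mathcal{B}_u$ are disjoint and have volume greater than $u/2$.
By (F3) and (F4), they are tiled by resolved cubes $R$ with $|R|\asymp a_R\le u$.
As $p<1$, their number is
\[
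\lesssim u^{-1}\sum_{u'\le u}u'(BA_\alpha/u')^p\lesssim(BA_\alpha/u)^p .
\]
This proves the first claim.

For the second, $p=d/(\nu+d)$, and (F1) gives $a_Q^p\lesssim\int_Q\lambda^{-\nu p}\dd x$.
Summing over $\mathcal{B}_u$ yields $u^pN_u\lesssim L^{\nu p}J^p$.
\end{proof}

\subsection{What the Data Reveal about the Lengthscale}

Fix any design and any $n\ge0$.
Nodes are counted by their index $i\le n$, and $n_Q$ is the number of nodes in $Q$.
Given an integer $M$, call $Q$ \emph{full} if each of its $M^d$ closed subcubes of side $h_Q/M$ contains a node.
The \emph{gap} in $Q$ of a node $x_i\in Q$ is its distance from $\partial Q\cup\{x_1,\dots,x_{i-1}\}$.

Given $c_1>0$, a \emph{cluster} of $Q$ is a pair $(j,R)$, where $j\ge1$ is an integer and $R\subset Q$ is a cube, such that
\begin{itemize}
\item $h_R\ge2^{-j}h_Q$, and
\item $R$ contains at least $Kj$ nodes whose gaps in $Q$ are at least $c_12^{-j}h_Q$.
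\end{itemize}

\begin{lem}[Clusters exist] \label{lem:cluster}
There is $c_1\in(0,1]$, depending only on $K$ and $d$, with the following property.
If $M\ge8K\sqrt d$, then every full cube $Q$ has a cluster $(j,R)$ with
\[
2^j\lesssim n_Q^2,\qquad h_R\lesssim j^32^{-j}h_Q .
\]
\end{lem}

\begin{proof}
Rescale so that $h_Q=1$, and put $b:=1/(8K)$.
Let $j_0$ be a large integer, depending only on $K$ and $d$, with $2^{-j_0}\le b$.
Set $c_1:=2^{1-j_0}$.
If at least $K$ nodes have gap greater than $2^{-j_0}$, then $(1,Q)$ is a cluster of the required kind.

Otherwise, note that $Q$ contains $K$ disjoint open balls of radius $4b$.
One of them contains no node with gap greater than $2^{-j_0}$.
As $Q$ is full, some node lies within $b$ of its centre.
Start a walk at this node.
From the current node $x_i$, step to a nearest point of $\partial Q\cup\{x_1,\dots,x_{i-1}\}$, and stop once the total length is at least $b$.

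Until the walk stops, the current node is within $2b$ of the centre.
Its step therefore has length at most $2^{-j_0}$ and ends inside the ball, at an earlier node.
Since the indices decrease, the walk does stop, with total length in $[b,2b]$.

Classify the non-zero steps by the interval $(2^{-j},2^{1-j}]$, $j>j_0$, that contains their length.
Since $\sum_{j\ge2}j^{-2}<1$, some class $j$ has total length at least $b/j^2$.
Thus at least $b2^{j-1}/j^2$ nodes on the walk have gap greater than $2^{-j}$.
In particular $2^j\lesssim n_Q^2$.

For dyadic $h\le b$, the walk meets at most $C_db/h$ cubes of side $h$, where $C_d\ge1$ depends only on $d$.
One of these cubes contains at least $h2^{j-1}/(C_dj^2)$ of the nodes just found.
Take $h$ to be the smallest power of two with $h\ge2C_dKj^32^{-j}$.
If $j_0$ is large enough, then $h\le b$ for all $j>j_0$, and this cube is the required $R$.
\end{proof}

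We now fix $c_1$ as in the lemma.
We also fix $M\ge8K\sqrt d$ so large that, for every full $Q$,
\begin{equation}
\sup_Q|P|\le2\max_{x_i\in Q}|P(x_i)|\qquad(P\in\mathcal{P}). \label{eq:norming}
\end{equation}
This is possible because $\sup_Q\|\nabla P\|\lesssim h_Q^{-1}\sup_Q|P|$.

We attach two random variables to each cube.
The first measures whether $f$ is unusually rough.
For resolved $Q$ put
\[
U_Q:=\sup_Q|f|+\sup_{R\subset Q}\frac{\osc_Rf}{(h_R/h_Q)^{\nu-\varepsilon}\,\omega_Q},
\]
and let $\pi_Qf$ be the orthogonal projection of $f$ onto $\mathcal{P}$ in $L^2(Q)$.
For unresolved $Q$ put $U_Q:=0$ and $\pi_Qf:=0$.

The second measures whether the data look unusually smooth.
For $y\in\{1,2,4,\dots\}$, call $Q$ \emph{$y$-deceptive} if there are a cluster $(j,R)$ of $Q$ and $P\in\mathcal{P}$ such that
\begin{equation}
\sup_R|P-\pi_Qf|\le y\,\omega_Q,\qquad
\max_{x_i\in R}|f(x_i)-P(x_i)|\le y^{-1}2^{-j\nu}\omega_Q. \label{eq:deceptive}
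\end{equation}
Let $W_Q\in\{1,2,4,\dots,\infty\}$ be the least value such that $Q$ is not $y$-deceptive for any $y\ge W_Q$.
Put $Y_Q:=U_Q+W_Q\ge1$.

\begin{lem} \label{lem:moments}
For every cube $Q$, we have $\|Y_Q\|_{q|\theta}\lesssim B^2$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:kernel}(ii), (F2) and $q\varepsilon>d$ give
\[
\E[U_Q^q\mid\theta]\lesssim B^q\sum_{j\ge0}2^{dj}2^{-q\varepsilon j}\lesssim B^q .
\]

For $W_Q$ we use local nondeterminism in the sense of \cite{Berman}, applied one node at a time.
Fix $j$, $R$ and $y$.
Say that $x_i$ \emph{qualifies} if it lies in $R$ and its gap in $Q$ is at least $c_12^{-j}h_Q$.
This event is determined by $\mathcal{D}_{i-1}$.

Fix a smooth $\psi$, supported in the open unit ball and orthogonal to $\mathcal{P}$, with $\psi(0)=1$.
For a qualifying node, apply Lemma~\ref{lem:kernel}(i) to the ball with centre $x_i$ and radius $\min\{c_12^{-j}h_Q,\lambda(x_i)/(2d)\}$.
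The resulting $g$ is supported in $Q$, vanishes at earlier nodes, and has $\pi_Qg=0$.
By \eqref{eq:dual} and (F1), the law of $f(x_i)$ given $\theta$, $\pi_Qf$ and $\mathcal{D}_{i-1}$ is Gaussian with standard deviation $\gtrsim B^{-1}2^{-j\nu}\omega_Q$.

Let $P_0\in\mathcal{P}$ be fixed.
Consider the event that there are at least $Kj$ qualifying nodes, and that the first $Kj$ of them all satisfy
\[
|f(x_i)-\pi_Qf(x_i)-P_0(x_i)|\le2y^{-1}2^{-j\nu}\omega_Q .
\]
By successive conditioning, its probability given $\theta$ is at most $(C_2B/y)^{Kj}$, where $C_2\lesssim1$.

In the supremum norm on $R$, the ball of radius $y\omega_Q$ in $\mathcal{P}$ has a net of mesh $y^{-1}2^{-j\nu}\omega_Q$ with at most $(3y^22^{j\nu})^{d_0}$ elements.
For each $j$ there are at most $2^{d(j+1)}$ choices of $R$.
Hence
\[
\mathbb{P}(Q\text{ is $y$-deceptive}\mid\theta)\le\sum_{j\ge1}2^{d(j+1)}(3y^22^{j\nu})^{d_0}(C_2B/y)^{Kj}.
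\]
If $y\ge C_3B^2$, then $C_2B/y\le C_2C_3^{-1/2}y^{-1/2}$.
For a large enough constant $C_3$, the sum is then $\lesssim y^{2d_0-K/2}=y^{-q-1}$.
Summing over dyadic $y$ gives $\E[W_Q^q\mid\theta]\lesssim B^{2q}$.
\end{proof}

The next lemma is deterministic.
Primes denote quantities computed from $(\theta',f')$.

\begin{lem}[Comparison] \label{lem:compare}
Suppose that $(\theta,f)$ and $(\theta',f')$ produce the same data $\Dn$.
Let $Q$ be full and resolved for $\theta$.
Then, for $x\in Q$,
\begin{align}
|f(x)-f'(x)|&\lesssim Y_Q\max\{\omega_Q,\omega'_Q\}+(Y'_Q+|f'(x)|)\,\omega'_Q, \label{eq:cmp1}\\
\omega'_Q&\lesssim n_Q^{4\varepsilon}\,(Y_Q+Y'_Q)^2\,\omega_Q. \label{eq:cmp2}
\end{align}
\end{lem}

\begin{proof}
We drop the subscript $Q$ from $\omega,U,W,Y$.
Suppose first that $Q$ is also resolved for $\theta'$.
The best polynomial approximations to $f$ and $f'$ on $Q$ differ by at most $U\omega+U'\omega'$ at the nodes in $Q$.
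So \eqref{eq:norming} gives
\begin{equation}
\sup_Q|f-f'|\le3(U\omega+U'\omega'). \label{eq:close}
\end{equation}
If instead $Q$ is unresolved for $\theta'$, then $\omega'\asymp1$ and $|f(x)|\le U$.
In both cases \eqref{eq:cmp1} follows.

For \eqref{eq:cmp2} we may assume that $\omega'>\omega$ and $Y+Y'<\infty$.
Take the cluster $(j,R)$ of Lemma~\ref{lem:cluster}, and let $P\in\mathcal{P}$ be a best approximation to $f$ on $R$.
Then $\sup_R|f-P|\le U\omega$, and also
\begin{equation}
\sup_R|f-P|\lesssim U\omega\,(j^32^{-j})^{\nu-\varepsilon}
\lesssim U\omega\,2^{-j\nu}2^{2\varepsilon j}
\lesssim U\omega\,2^{-j\nu}n_Q^{4\varepsilon}. \label{eq:fit}
\end{equation}

We claim that $\sup_R|P-\pi'_Qf'|\lesssim(U+U')\omega'$.
If $Q$ is resolved for $\theta'$, this follows from \eqref{eq:close} and $\sup_Q|f'-\pi'_Qf'|\lesssim\osc_Qf'\le U'\omega'$.
Otherwise it follows from $\pi'_Qf'=0$, $\sup_R|P|\le2U$ and $\omega'\asymp1$.

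We can therefore choose a dyadic $y$ with $W'\le y\lesssim Y+Y'$ for which the first inequality in \eqref{eq:deceptive} holds for $(\theta',f')$.
As $y\ge W'$, the second inequality must fail.
Since $f=f'$ at the nodes, this means that $y^{-1}2^{-j\nu}\omega'<\sup_R|f-P|$.
Combining this with \eqref{eq:fit} proves \eqref{eq:cmp2}.
\end{proof}

\subsection{From the Integral to Pointwise Uncertainty}

Put $\bar\Lambda:=\|B^{q/p}\Lambda\|_r$, and assume that it is finite.
Let $v_n:=\E[V_n]$.
This is finite because $\E[L^2]<\infty$.
It is positive by Lemma~\ref{lem:holes} and the inequality
\begin{equation}
\E\big[\Var[I(f)\mid\theta,\Dn]\big]\le v_n. \label{eq:total}
\end{equation}
Define an effective number of nodes by
\[
\hat N_n:=(\bar\Lambda^2/v_n)^{1/(2\alpha)}.
\]

\begin{prop} \label{prop:key}
For every design and every $n\ge0$, the quantity $S_n$ in \eqref{eq:S} satisfies
\[
\E[S_n^2]\lesssim v_n\,\hat N_n\,(1+n/\hat N_n)^{1/2}.
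\]
\end{prop}

\begin{proof}
Write $\hat N=\hat N_n$ and put $t:=\bar\Lambda\hat N^{-1/p}$, so that $v_n=t^2\hat N$.
Let
\[
\bar N_u:=(\bar\Lambda/u)^p=\hat N(t/u)^p,\qquad \rho(u):=\max\{u/t,\,t/u\},\qquad\rho_Q:=\rho(a_Q).
\]
The definition of $\Lambda$ gives
\begin{equation}
\|B^qN_u\|_{r/p}\le\bar N_u. \label{eq:Nbar}
\end{equation}
We ignore the null set of points $x$ that lie on the boundary of a cube.

\emph{Step 1: A cube and a multiplier at each point.}
If the maximal resolved cube containing $x$ is not full, call it $Q(x)$.
Otherwise let $Q(x)$ be the smallest full cube containing $x$.
This exists because sufficiently small cubes are not full.
In both cases $Q(x)$ is resolved, and either it or one of its children is not full.
Hence it contains a node-free open ball of radius $h_{Q(x)}/(4M)$.

Put
\[
Z(x):=1+|f(x)|+\sup_{Q\ni x}\rho_Q^{-\varepsilon}Y_Q .
\]
Each $\mathcal{B}_u$ has at most one cube containing $x$, so $\sum_{Q\ni x}\rho_Q^{-\varepsilon q}\lesssim1$.
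Lemma~\ref{lem:moments} then gives
\begin{equation}
\|Z(x)\|_{q|\theta}\lesssim B^2. \label{eq:Z}
\end{equation}

\emph{Step 2: Two posterior samples.}
Let $(\theta',f')$ be a conditionally independent copy of $(\theta,f)$ given $\Dn$.
Fix $x$, write $Q=Q(x)$, and put
\[
g(x):=\omega_Q\big((1+n_Q)\rho_Q\big)^\eta .
\]
We claim that
\begin{equation}
|f(x)-f'(x)|\lesssim g(x)\,Z(x)^9Z'(x)^9. \label{eq:pair}
\end{equation}
If $Q$ is not full, then $\omega_Q\asymp1$ by (F3), and the claim is immediate.
So let $Q$ be full, and write $\xi:=\omega'_Q/\omega_Q$ and $\bar Z:=Z(x)+Z'(x)$.

If $\xi\le1$, then $\rho'_Q\le\rho_Q/\xi$, so $Y'_Q\omega'_Q\le Z'(x)\rho_Q^\varepsilon\omega_Q$.
Thus \eqref{eq:cmp1} bounds the left side of \eqref{eq:pair} by a constant times $\bar Z\rho_Q^\varepsilon\omega_Q$.

If $\xi>1$, then $\rho'_Q\le\xi\rho_Q$, so $Y_Q+Y'_Q\le\bar Z(\xi\rho_Q)^\varepsilon$.
Now \eqref{eq:cmp2} gives $\xi^{1-2\varepsilon}\lesssim n_Q^{4\varepsilon}\rho_Q^{2\varepsilon}\bar Z^2$, and hence $\xi\lesssim n_Q^{8\varepsilon}\rho_Q^{4\varepsilon}\bar Z^4$.
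By \eqref{eq:cmp1},
\[
|f(x)-f'(x)|\lesssim\bar Z\rho_Q^\varepsilon\xi^2\omega_Q\lesssim(n_Q\rho_Q)^{16\varepsilon}\bar Z^9\omega_Q .
\]
This proves \eqref{eq:pair}.

The same bound holds with the two samples exchanged.
Multiplying the two bounds gives
\[
|f(x)-f'(x)|^2\lesssim G(x)G'(x),\qquad G:=gZ^{18}.
\]
By conditional independence,
\[
2s_n(x)^2=\E\big[|f(x)-f'(x)|^2\ \big|\ \Dn\big]\lesssim\E[G(x)\mid\Dn]^2 .
\]
Taking square roots, integrating and using Jensen's inequality, we obtain
\begin{equation}
\|S_n\|_2\lesssim\Big\|\int_DG(x)\dd x\Big\|_2. \label{eq:SG}
\end{equation}

\emph{Step 3: Summation over cubes.}
Let $\mathcal{T}_u$ be the set of cubes in $\mathcal{B}_u$ that equal $Q(x)$ for some $x$, and let $T_u:=\#\mathcal{T}_u\le N_u$.
Put
\[
\zeta_Q:=\frac1{|Q|}\int_QZ(x)^{18}\dd x,\qquad \Gamma_u:=\sum_{Q\in\mathcal{B}_u}\zeta_Q^{1/\eta}.
\]
The cubes in $\mathcal{T}_u$ are disjoint, so $\sum_{Q\in\mathcal{T}_u}n_Q\le2^dn$.
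H\"older's inequality gives
\[
\int_DG\dd x\lesssim\sum_uu\,\rho(u)^\eta\sum_{Q\in\mathcal{T}_u}(1+n_Q)^\eta\zeta_Q
\lesssim\sum_uu\,\rho(u)^\eta\,(n+N_u)^\eta\,\Gamma_u^\eta\,T_u^{1-2\eta}.
\]
By \eqref{eq:SG} and a second application of H\"older's inequality,
\begin{equation}
\|S_n\|_2\lesssim\sum_uu\,\rho(u)^\eta\,\|n+N_u\|_2^\eta\,\|\Gamma_u\|_2^\eta\,\|T_u\|_2^{1-2\eta}. \label{eq:sum}
\end{equation}

The family $\mathcal{B}_u$ is determined by $\theta$, and $q\ge36/\eta$.
So \eqref{eq:Z} and Minkowski's inequality give $\E[\Gamma_u^2\mid\theta]^{1/2}\lesssim B^qN_u$.
By \eqref{eq:Nbar}, each of $\|N_u\|_2$, $\|\Gamma_u\|_2$ and $\|T_u\|_2$ is therefore $\lesssim\bar N_u$.

For $u>t$ we need a better bound on $T_u$.
Step 1, Lemma~\ref{lem:holes} and \eqref{eq:total} give
\[
\|B^{-2}T_u\|_1\lesssim v_n/u^2=\bar N_u(t/u)^{2-p}.
\]
Since $\vartheta<1/2$, we have $T_u\le(B^{-2}T_u)^\vartheta(B^2N_u)^{1-\vartheta}$.
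H\"older's inequality and \eqref{eq:Nbar} yield
\[
\|T_u\|_2\le\|B^{-2}T_u\|_1^\vartheta\,\|B^2N_u\|_{r/p}^{1-\vartheta}\lesssim\bar N_u(t/u)^{\vartheta(2-p)}.
\]

Insert these bounds in \eqref{eq:sum}, and use $1+n/\bar N_u\le\rho(u)(1+n/\hat N)$.
The result is
\[
\|S_n\|_2\lesssim t\hat N(1+n/\hat N)^\eta
\left[\sum_{u\le t}(u/t)^{1-p-2\eta}+\sum_{u>t}(u/t)^{1-p+2\eta-\vartheta(2-p)(1-2\eta)}\right].
\]
Both geometric sums are $\lesssim1$ by \eqref{eq:eta}.
As $t^2\hat N=v_n$ and $2\eta\le1/2$, the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We show that $\err_n\lesssim\bar\Lambda n^{-\alpha}$, for which we may assume $\bar\Lambda<\infty$.
By Lemma~\ref{lem:count}, this proves both Theorem~\ref{thm:main} and the upper bound in Theorem~\ref{thm:rate}, with $\kappa=(\nu+1)(q/p+1)$.

Under the posterior given $\Dn$, conditioning on $f(x)$ reduces the expected variance of $I(f)$ by at least as much as linear regression on $f(x)$ does.
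Hence
\[
\big|\mathbb{C}[I(f),f(x)\mid\Dn]\big|\le s_n(x)\,\Delta_n(x)^{1/2}.
\]
Integrating over $x$ and using \eqref{eq:greedy} gives $V_n\le S_n(\Delta_n(x_{n+1})/\gamma)^{1/2}$.
Since $\E[\Delta_n(x_{n+1})]=v_n-v_{n+1}$, the Cauchy--Schwarz inequality yields
\[
\gamma v_n^2\le\E[S_n^2]\,(v_n-v_{n+1}).
\]
By Proposition~\ref{prop:key}, there is a constant $c_2>0$ such that
\[
\frac{v_{n+1}}{v_n}\le1-\frac{c_2}{\hat N_n(1+n/\hat N_n)^{1/2}} .
\]
We have $\hat N_{n+1}=\hat N_n(v_{n+1}/v_n)^{-1/(2\alpha)}$, and $(1-x)^{-a}\ge1+ax$ for $0\le x<1$ and $a>0$.
Therefore
\[
\hat N_{n+1}\ge\hat N_n+\frac{c_2}{2\alpha}\,(1+n/\hat N_n)^{-1/2}.
\]
Choose $b>0$ so small that $\frac{c_2}{2\alpha}(1+1/b)^{-1/2}\ge b$.
Induction from $\hat N_0>0$ gives $\hat N_n\ge bn$ for all $n$.
Thus $\err_n^2=v_n\le\bar\Lambda^2(bn)^{-2\alpha}$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:stop}]
For $n\ge1$, Markov's inequality and Theorem~\ref{thm:main} give
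\[
\mathbb{P}(T>n)\le\mathbb{P}(V_n\ge\tau^2)\le\min\{1,\ C^2\bar A^2\tau^{-2}n^{-2\alpha}\}.
\]
Since $2\alpha>1$, summation gives the bound on $\E[T]$.
The event $\{T=n\}$ is determined by $\Dn$, so $\E[(I(f)-\mu_T)^2]=\E[V_T]\le\tau^2$.
\end{proof}

\section{Lower Bounds and the Proof of Theorem~\ref{thm:gap}} \label{app:lower}

Given $n\ge1$, let $h$ be the dyadic number with $2n\le h^{-d}<2^{d+1}n$.
Any $n$ nodes miss the interiors of at least half of the cubes of side $h$.
Call these cubes \emph{empty}.

\begin{proof}[Proof of the converse in Theorem~\ref{thm:rate}]
Fix $\theta$.
For large $n$, all cubes of side $h$ are resolved.
They satisfy $a_Q\ge h^{\nu+d}$, because $\lambda\le1$.
Lemma~\ref{lem:holes} gives
\[
e_n(\theta)^2\gtrsim B^{-2}nh^{2\nu+2d}\asymp B^{-2}n^{-2\nu/d-1}.
\]
The claim follows from Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Write $\ell=F\circ\varrho$, where $\varrho(x)=(\|x-z\|^2+\delta^2)^{1/2}$ and $F(s)=s/\sqrt{1+s^2}$.
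Homogeneity of $\varrho$ in $(x-z,\delta)$ gives $|\partial^\beta\varrho|\lesssim\varrho^{1-|\beta|}$.
Also $|F^{(j)}(s)|\lesssim s^{1-j}$ for $1\le j\le m$.
By the chain rule,
\[
|\partial^\beta\ell|\lesssim\varrho^{1-|\beta|}\le\ell^{1-|\beta|}\qquad(1\le|\beta|\le m),
\]
so $L\lesssim1$.
On $D$ we have $\ell\asymp\varrho\ge\|x-z\|$, so $J\lesssim1$.
The upper bound now follows from Theorem~\ref{thm:rate}.

For the lower bound we may condition on the nodes.
With probability at least $1/(2\log(e/h))$, the point $z$ lies in an empty cube $Q$ and $\delta\le h$.
On this event, take a corner of $Q$ at distance at least $h/2$ from $z$.
Let $R\subset Q$ be the cube at this corner with side $bh$, where $b$ is a sufficiently small dyadic constant.
Then $\lambda\asymp h$ on $R$, the cube $R$ is resolved, and $a_R\asymp h^d$.
Lemma~\ref{lem:holes} gives $\Var[I(f)\mid\theta,\Dn]\gtrsim h^{2d}\asymp n^{-2}$ on this event.
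The mean square error of any estimate is therefore at least
\[
\E\big[\Var[I(f)\mid\theta,\Dn]\big]\gtrsim n^{-2}/\log(n+1). \qedhere
\]
\end{proof}

\section{Details on the Non-Stationary Model} \label{app:kernel}

It remains to prove Lemma~\ref{lem:kernel}.
The point is that the constants do not depend on $\min_D\ell$.
We work on $\R^d$, since restriction to $D$ does not increase the norm in $H_\theta$.

Let $\bar\nu:=\nu+d/2$, and let $\mathsf{h}_t(x):=(4\pi t)^{-d/2}e^{-\|x\|^2/(4t)}$ be the heat kernel.
Substituting $\ell=L\lambda$ in \eqref{eq:kernel} and using $\mathsf{h}_s*\mathsf{h}_t=\mathsf{h}_{s+t}$ gives the process convolution representation \cite{Paciorek}
\begin{equation}
k_\theta(x,y)=\int_0^\infty\langle\varphi_{x,t},\varphi_{y,t}\rangle_{L^2}\,w(t)\frac{\mathrm{d}t}{t}, \label{eq:features}
\end{equation}
where
\[
\varphi_{x,t}:=\lambda(x)^{d/2}\,\mathsf{h}_{t\lambda(x)^2}(x-\cdot),\qquad
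w(t):=\frac{(8\pi)^{d/2}}{\Gamma(\nu)}\,\sigma^2L^{-2\nu}t^{\bar\nu}e^{-t/L^2}.
\]

\subsection{Proof of Lemma~\ref{lem:kernel}(i)}

Choose a polynomial $\chi$ with $\int_1^2\chi(t)\dd t=1$ and $\int_1^2\chi(t)t^j\dd t=0$ for $1\le j\le m$.
Then $\Phi:=\int_1^2\chi(t)\mathsf{h}_t\dd t$ is a Schwartz function with integral one, whose moments of orders $1,\dots,m$ vanish.
For $0<\rho\le1$ and $F\in L^2(\R^d)$ define
\[
\mathcal{A}_\rho F(x):=\int\Phi(z)F(x-\rho\lambda(x)z)\dd z
=\int_1^2\chi(t)\,(\mathsf{h}_{t\rho^2\lambda(x)^2}*F)(x)\dd t .
\]

By \eqref{eq:features}, a function of the form $x\mapsto\int\langle\varphi_{x,t},F_t\rangle\,\mathrm{d}t/t$ has squared norm in $H_\theta$ at most $\int\|F_t\|_{L^2}^2w(t)^{-1}\mathrm{d}t/t$.
The function $\lambda^{d/2}\mathcal{A}_\rho F$ has this form, with $F_t=(t/\rho^2)\chi(t/\rho^2)F$ on $[\rho^2,2\rho^2]$ and $F_t=0$ elsewhere.
Also $w(t)\gtrsim B^{-2}t^{\bar\nu}$ for $t\le2$.
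So, whenever the intervals $[\rho_l^2,2\rho_l^2]$ are disjoint,
\begin{equation}
\Big\|\lambda^{d/2}\sum_l\mathcal{A}_{\rho_l}F_l\Big\|_{H_\theta}^2\lesssim B^2\sum_l\rho_l^{-2\bar\nu}\|F_l\|_{L^2}^2. \label{eq:synth}
\end{equation}

For $0<\rho_0\le1$ and $F\in C^m(\R^d)$ put
\[
[F]_{\rho_0}:=\sum_{|\beta|\le m}(\rho_0\lambda)^{|\beta|}|\partial^\beta F| .
\]
Let $\mathcal{M}$ be the Hardy--Littlewood maximal operator.
It is bounded on $L^2$.
Up to a constant, it also dominates convolution with every $L^1$-normalised dilation of a function that has an integrable, radially decreasing majorant \cite{Stein}.

\paragraph{Claim:}
If $0<\rho\le\rho_0\le1$ and $[F]_{\rho_0}\in L^2$, then pointwise
\begin{equation}
[\mathcal{A}_\rho F]_{\rho_0}\lesssim\mathcal{M}[F]_{\rho_0},\qquad
|F-\mathcal{A}_\rho F|\lesssim(\rho/\rho_0)^m\,\mathcal{M}[F]_{\rho_0}. \label{eq:claim}
\end{equation}

\begin{proof}[Proof of Claim]
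Move the point in question to the origin, and use $\rho_0\lambda(0)$ as the unit of length.
In these coordinates $\rho_0\lambda$ becomes a function $\tilde\lambda$ with $\tilde\lambda(0)=1$.
By \eqref{eq:lambda}, its derivatives at $0$ up to order $m$ are bounded by one, and $\frac12\le\tilde\lambda\le\frac32$ for $\|x\|\le1/(2d)$.
With $s:=\rho/\rho_0$, the operator becomes
\[
\mathcal{A}F(x)=\int\Phi(z)F(x-s\tilde\lambda(x)z)\dd z,
\]
and $[F]_{\rho_0}$ becomes $[F]=\sum_{|\beta|\le m}\tilde\lambda^{|\beta|}|\partial^\beta F|$.

Use a fixed smooth cut-off to write $F=F_1+F_2$, where $F_1$ is supported in $\|x\|\le1/(2d)$ and $F_2$ vanishes for $\|x\|\le1/(4d)$.
Then $\sum_{|\beta|\le m}|\partial^\beta F_1|\lesssim[F]$ everywhere.
By the chain rule, for $|\beta|\le m$,
\[
|\partial^\beta\mathcal{A}F_1(0)|\lesssim\int|\Phi(z)|(1+\|z\|)^m\,[F](-sz)\dd z\lesssim\mathcal{M}[F](0).
\]
Taylor's formula and the vanishing moments give
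\[
|F_1(0)-\mathcal{A}F_1(0)|\lesssim s^m\int_0^1\!\!\int|\Phi(z)|\,\|z\|^m\,[F](-usz)\dd z\dd u\lesssim s^m\mathcal{M}[F](0).
\]

For $F_2$ we differentiate the kernel $(s\tilde\lambda(x))^{-d}\Phi((x-y)/(s\tilde\lambda(x)))$ instead.
As $\Phi$ is Schwartz, the $x$-derivatives of order at most $m$ at $x=0$ are $\lesssim s^m(1+\|y\|)^{-d-1}$ for $\|y\|\ge1/(4d)$.
Hence $|\partial^\beta\mathcal{A}F_2(0)|\lesssim s^m\mathcal{M}[F](0)$ for $|\beta|\le m$, which completes the proof.
\end{proof}

Now let $g$ be as in the lemma.
Let $F_l$ be $\lambda^{-d/2}$ times the sum of those terms of $g$ with $2^{-l-1}<\varrho_i/\lambda(z_i)\le2^{-l}$, and let $k_l$ be their number.
The balls are disjoint and $\lambda\asymp\lambda(z_i)$ on the $i$th ball.
So \eqref{eq:lambda} gives
\[
E_l:=\big\|[F_l]_{2^{-l}}\big\|_{L^2}\lesssim2^{-l\bar\nu}k_l^{1/2}.
\]
For a constant $b\in(0,1)$, define
\[
F_{l,0}:=F_l,\qquad F_{l,j+1}:=F_{l,j}-\mathcal{A}_{2^{-l}b^j}F_{l,j}.
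\]
By \eqref{eq:claim} there is $C_0\ge1$, independent of $b$, such that for all $j\ge0$
\[
\big\|[F_{l,j}]_{2^{-l}}\big\|_{L^2}\le C_0^jE_l,\qquad\|F_{l,j}\|_{L^2}\le C_0^jb^{(j-1)m}E_l .
\]
Since $m>\bar\nu$, we can fix $b$ with $C_0b^{m-\bar\nu}\le1/2$.
Then $F_{l,j}\to0$ in $L^2$ as $j\to\infty$, so
\[
g=\sum_{j\ge0}g_j\quad\text{in }L^2,\qquad g_j:=\lambda^{d/2}\sum_l\mathcal{A}_{2^{-l}b^j}F_{l,j}.
\]
By \eqref{eq:synth}, $\|g_j\|_{H_\theta}\lesssim B2^{-j}k^{1/2}$.
The series therefore converges in $H_\theta$, and hence uniformly.
Its sum is continuous and equals $g$ almost everywhere, so it equals $g$.
This proves (i). \qed

\subsection{Proof of Lemma~\ref{lem:kernel}(ii)}

Let $Q$ be resolved, and use $\lambda_Q$ as the unit of length.
This preserves the form of \eqref{eq:features}.
In these coordinates $Q$ has side $h\le1$, with $h^\nu=\omega_Q$.
On $Q$ we have $\lambda\asymp1$, and the derivatives of $\lambda$ up to order $m$ are bounded.
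Differentiating the heat kernel gives
\[
\|\partial_x^\beta\varphi_{x,t}\|_{L^2}^2\lesssim t^{-d/2}\max\{1,1/t\}^{|\beta|}\qquad(x\in Q,\ |\beta|\le m).
\]

Using \eqref{eq:features}, write $f-c=\sum_{j\ge0}f_j$ as a sum of independent centred Gaussian processes.
Here $f_0$ corresponds to $t>1$, and $f_j$ for $j\ge1$ corresponds to $4^{-j}<t\le4^{1-j}$.
Each $f_j$ is a smooth Gaussian field on $\R^d\times(0,\infty)$ evaluated at $(x,\lambda(x))$, so it has $C^m$ paths.
We have $w(t)\lesssim B^2t^{\bar\nu}$ and $\int_1^\infty t^{-d/2}w(t)\,\mathrm{d}t/t\lesssim B^2$.
Therefore
\[
\|\partial^\beta f_j(x)\|_{q|\theta}\lesssim B\,2^{j(|\beta|-\nu)}\qquad(x\in Q,\ |\beta|\le m).
\]

Divide $Q$ into congruent subcubes of side comparable to $\min\{h,2^{-j}\}$.
On each of them apply the Sobolev embedding $W^{1,q}\subset L^\infty$, which holds because $q>d$.
For $|\beta|\le m-1$ this gives
\begin{equation}
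\big\|\sup\nolimits_Q|\partial^\beta f_j|\big\|_{q|\theta}\lesssim B\,2^{j(|\beta|-\nu)}\max\{1,2^jh\}^{d/q}. \label{eq:supfj}
\end{equation}
Our choice of $q$ ensures that $d/q<\nu$.
Taking $\beta=0$ shows that $\sum_jf_j$ converges uniformly on $Q$, almost surely.
This gives continuity and, since $|c|\le B$, the bound on $\sup_Q|f|$.

Finally, let $k:=\lfloor\nu\rfloor+1$, so that $\nu<k\le m-1$.
Approximate $f_j$ by a Taylor polynomial of degree $k-1$ when $2^jh\le1$, and by zero otherwise.
By \eqref{eq:supfj},
\[
\|\osc_Qf\|_{q|\theta}\lesssim B\sum_{2^jh\le1}h^k2^{j(k-\nu)}+B\sum_{2^jh>1}2^{-j\nu}(2^jh)^{d/q}\lesssim Bh^\nu=B\,\omega_Q .
\]
This proves (ii). \qed

\end{document}
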